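# A short convergence proof for an adaptive algorithm for bound constrained quadratic minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bielschowsky, Friedlander, Gomes, Martínez and Raydan introduced an algorithm that minimizes a quadratic on a bounded box, running an unconstrained method within each face and leaving faces along the chopped gradient. Under their "Property C" for the unconstrained method, they proved that some limit point is stationary, and that all limit points are stationary in the convex case. We prove this theorem by taking limits in the test for leaving a face. No sufficient decrease estimate and no bound on the Hessian are needed. We also show that their modified algorithm eventually stays in one face, even for indefinite and dual degenerate problems.

**Key words.** Quadratic programming, active set methods, chopped gradient, global convergence, dual degeneracy.

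**AMS subject classifications.** 65K05, 90C20

## 1 Introduction

Active set methods for box constrained problems must decide when to abandon the current face. The algorithm of Bielschowsky, Friedlander, Gomes, Martínez and Raydan [1] does so when the chopped gradient of Friedlander and Martínez [8] exceeds, in norm, a fixed fraction of the projected gradient. The main result on this algorithm is the global convergence theorem [1, Theorem 2.2], which allows indefinite Hessians and dual degeneracy.

The proof in [1] first bounds from below the decrease obtained on leaving a face. This takes a bound on the Hessian and three separate calculations, according to the curvature of the search line and the feasibility of its minimizer. The decreases are then summed, and lower semicontinuity of the projected gradient norm yields a stationary limit point.

Related methods have been analyzed since then.

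(a) Dostál [7] studied essentially the same test for strictly convex problems. Diniz-Ehrhardt, Dostál, Gomes-Ruggiero, Martínez and Santos [5] proved convergence of a nonmonotone variant.

(b) Birgin and Martínez [3] and di Serafino, Toraldo, Viola and Barlow [6] leave faces by projected gradient steps, and rely on the convergence theory of such steps (see [4]).

(c) Birgin, Grapiglia and Marcondes [2] obtained complexity bounds for a method of the latter kind, using a Lipschitz constant and a sum of sufficient decreases.

Our proof dispenses with the decrease estimate. The projected gradient is discontinuous on the box, but on a fixed face it is the sum of two maps that extend continuously to the closure. We find a limit point at which one of these maps vanishes. The test for leaving the face, or its negation, then forces the other to vanish.

Replacing a decrease estimate by continuity is a classical idea, due to Zangwill [12] and Polak [11] and familiar from the theory of "spacer steps". The division into two cases, according to whether the test holds infinitely often, is kept from [1]. Our contribution is to observe that, once the face is fixed, these two ideas suffice. No theorem from the works above is used in the proof.

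Section 2 contains the algorithm and the new proof. In Section 3 we treat the modification designed in [1] for dual degeneracy, and remove convexity from its identification property. Section 4 deals with particular unconstrained methods on convex problems, and Section 5 gives conclusions.

## 2 The model algorithm

The problem is

$$\text{Minimize } \Psi(x)=\tfrac12x^THx+b^Tx\quad\text{subject to } x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{2.1}$$

where $H$ is symmetric, $l,u\in\mathbb R^n$ and $\gamma=\min_i(u_i-l_i)>0$. We follow the notation of [1]. Norms are Euclidean and $\bar g=-\nabla\Psi$.

A point $x\in\Omega$ is *stationary* if $\bar g(x)_i\le0$ when $x_i=l_i$, $\bar g(x)_i\ge0$ when $x_i=u_i$, and $\bar g(x)_i=0$ otherwise. It is *nondegenerate* if these inequalities are strict. For convex $\Psi$, the stationary points are the global solutions.

The box is the disjoint union of finitely many open faces

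$$F_I=\{x\mid x_i=l_i\text{ if }i\in I,\ \ x_i=u_i\text{ if }n+i\in I,\ \ l_i<x_i<u_i\text{ otherwise}\},$$

where $I\subset\{1,\dots,2n\}$ contains no pair $\{i,n+i\}$. We write $\bar F_I$ for the closure of $F_I$ and $[F_I]$ for its affine hull. The *internal gradient* $\bar g_I$ and the *chopped gradient* $\bar g_I^C$ are given by

$$\big(\bar g_I(x)_i,\ \bar g_I^C(x)_i\big)=\begin{cases}(0,\ \max\{\bar g(x)_i,0\})&\text{if } i\in I,\\ (0,\ \min\{\bar g(x)_i,0\})&\text{if } n+i\in I,\\ (\bar g(x)_i,\ 0)&\text{otherwise.}\end{cases}$$

For $x\in F_I$, the (negative) projected gradient is $\bar g_P(x)=\bar g_I(x)+\bar g_I^C(x)$. It vanishes exactly at stationary points. Two facts can be read from the definitions.

**(P1)** For fixed $I$, the maps $\bar g_I$ and $\bar g_I^C$ are continuous. A point of $\bar F_I$ at which both vanish is stationary: the components of $\bar g$ for the variables fixed by $I$ have the required signs, and the others are zero.

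**(P2)** For $x\in\bar F_I$ and $d=\bar g_I^C(x)$, we have $\nabla\Psi(x)^Td=-\|d\|^2$. Also, $x+td\in\Omega$ if $t\ge0$ and $t\|d\|\le\gamma$, since $d$ moves only variables that are at a bound, and moves them inward.

For $x\in F_I$, let $\Phi(x)$ be a minimizer of $\Psi$ over the feasible points of the form $x+\lambda\bar g_I^C(x)$.

As in [1], a sequence $\{z^j\}$ has *Property C* for a quadratic $Q$ with $\nabla Q(z^0)\ne0$ if either $Q(z^j)\to-\infty$, or some limit point $z^*$ satisfies $\nabla Q(z^*)=0$ and $Q(z^*)<Q(z^0)$. A *C-algorithm* is an unconstrained method whose sequences have this property.

**Algorithm 2.1** (from [1]). Choose $0<\eta<1$ and $x^0\in\Omega$. Stop if $x^k$ is stationary. Otherwise, let $F_I$ be the face containing $x^k$.

**Step 1:** If

$$\|\bar g_I^C(x^k)\|>\eta\,\|\bar g_I(x^k)+\bar g_I^C(x^k)\|,\tag{2.2}$$

take $x^{k+1}=\Phi(x^k)$ and end the iteration.

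**Step 2:** Obtain from a C-algorithm on $[F_I]$ a point $z$ with $\Psi(z)<\Psi(x^k)$, continuing the previous run if the face has not changed. If $z\in\bar F_I$, take $x^{k+1}=z$ and end the iteration.

**Step 3:** Take a point $x^{k+1}\in\bar F_I\setminus F_I$ of lower value than $x^k$.

Step 2 is never entered with $\bar g_I(x^k)=0$, because such an iterate is stationary or satisfies (2.2). Since $\Psi$ is bounded on $\Omega$, Property C therefore gives:

**(C)** If the sequence ends in an infinite run of Step 2 within a face $F_I$, then it has a limit point $x^*\in\bar F_I$ with $\bar g_I(x^*)=0$.

This is our only use of Property C in Sections 2 and 3. At the corresponding place, the proof in [1] uses the stronger assertion $\bar g_I(x^k)\to0$.

**Lemma 2.1** *If $y^j\in F_I$, $y^j\to x^*$ and $\bar g_I^C(x^*)\ne0$, then $\limsup_j\Psi(\Phi(y^j))<\Psi(x^*)$.*

**Proof.** By (P2), $d=\bar g_I^C(x^*)$ is a descent direction at $x^*$. Fix $t>0$ with $t\|d\|<\gamma$ and $\Psi(x^*+td)<\Psi(x^*)$. For large $j$ we have $t\|\bar g_I^C(y^j)\|<\gamma$, so $y^j+t\bar g_I^C(y^j)$ is feasible. Hence

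$$\Psi(\Phi(y^j))\le\Psi\big(y^j+t\bar g_I^C(y^j)\big)\longrightarrow\Psi(x^*+td)<\Psi(x^*).\qquad\square$$

We can now prove the global convergence theorem [1, Theorem 2.2].

**Theorem 2.1** *Every infinite sequence $\{x^k\}$ generated by Algorithm 2.1 has a stationary limit point. If $\Psi$ is convex, all its limit points are global solutions of (2.1), and hence stationary.*

**Proof.** The values $\Psi(x^k)$ do not increase, so every limit point has the value $m=\inf_k\Psi(x^k)$.

(a) *Suppose that (2.2) holds infinitely often.* Among these iterates choose a subsequence that lies in one face $F_I$ and converges, say to $x^*\in\bar F_I$. Along it,

$$\Psi(\Phi(x^k))=\Psi(x^{k+1})\ge m=\Psi(x^*),$$

so $\bar g_I^C(x^*)=0$ by Lemma 2.1. Taking limits in (2.2) gives $0\ge\eta\|\bar g_I(x^*)\|$. Since $\eta>0$, also $\bar g_I(x^*)=0$.

(b) *Suppose that (2.2) fails from some iteration on.* Each later change of face lowers the dimension, so the sequence ends in an infinite run of Step 2 within one face $F_I$. By (C), a subsequence converges to some $x^*\in\bar F_I$ with $\bar g_I(x^*)=0$. Taking limits in the negation of (2.2) gives $\|\bar g_I^C(x^*)\|\le\eta\|\bar g_I^C(x^*)\|$. Since $\eta<1$, also $\bar g_I^C(x^*)=0$.

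In both cases $x^*$ is stationary by (P1). If $\Psi$ is convex, then $m=\Psi(x^*)$ is the optimal value, and every limit point attains it. $\square$

**Remark.** In both cases $\bar g_P(x^k)\to0$ along the chosen subsequence, so any stopping test $\|\bar g_P(x^k)\|\le\varepsilon$ with $\varepsilon>0$ is eventually met. Moreover, the proof never uses that $\Psi$ is quadratic. It applies to any continuously differentiable $\Psi$ and any infinite sequence that obeys Steps 1–3 and satisfies (C).

The identification results [1, Corollary 2.2 and Theorem 2.3] follow from the same two cases, without convexity.

**Corollary 2.1** *In Theorem 2.1, suppose that every stationary limit point is nondegenerate. Then the iterates eventually stay in one face $F_I$. If they converge, their limit belongs to $F_I$.*

**Proof.** In case (a), nondegeneracy of $x^*$ would make $\bar g_I^C$ vanish near $x^*$, contradicting (2.2). So case (b) holds. There $\bar g_I(x^*)=0$, so by nondegeneracy no bound outside $I$ is active at $x^*$. $\square$

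## 3 Dual degenerate problems

**Algorithm 3.1** (from [1]) has a further parameter $\delta>0$. It differs from Algorithm 2.1 only in that Step 1 accepts $\Phi(x^k)$ when both (2.2) and

$$\Psi(\Phi(x^k))<\Psi(x^k)-\delta\|\bar g_I(x^k)\|\tag{3.1}$$

hold. By (P2), a nonstationary iterate with $\bar g_I(x^k)=0$ passes both tests. So Step 2 is still never entered with $\bar g_I(x^k)=0$, and (C) remains valid.

For convex $\Psi$, the next lemma comes from [1, 9], where the gradient inequality shows that the iterates cannot return to a face near a point at which they left it. We use an identity valid for all quadratics instead.

**Lemma 3.1** *For any symmetric $H$, Algorithm 3.1 accepts $\Phi(x^k)$ only finitely often.*

**Proof.** Otherwise, among these iterates choose a subsequence in one face $F_I$ that converges to some $x^*\in\bar F_I$. Along it, (3.1) and monotonicity give

$$\delta\|\bar g_I(x^k)\|<\Psi(x^k)-\Psi(x^{k+1})\le\Psi(x^k)-\Psi(x^*).$$

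In particular, $\bar g_I(x^*)=0$. Since $\Psi$ is quadratic and $x^k-x^*$ is parallel to the face,

$$\Psi(x^k)-\Psi(x^*)=-\tfrac12\big(\bar g_I(x^k)+\bar g_I(x^*)\big)^T(x^k-x^*)\le\tfrac12\|\bar g_I(x^k)\|\,\|x^k-x^*\|.$$

The two displays force $\|x^k-x^*\|>2\delta$, a contradiction. $\square$

**Theorem 3.1** *Let $\{x^k\}$ be an infinite sequence generated by Algorithm 3.1, with $H$ any symmetric matrix. Then the iterates eventually stay in one face $F_I$. They have a stationary limit point $x^*\in\bar F_I$, which lies in $F_I$ if it is nondegenerate. If $\Psi$ is convex, every limit point is a global solution.*

**Proof.** By Lemma 3.1 and the dimension argument in case (b) above, the sequence ends in an infinite run within one face $F_I$. By (C), a subsequence converges to some $x^*$ with $\bar g_I(x^*)=0$.

Suppose that $\bar g_I^C(x^*)\ne0$. Then all late terms of the subsequence satisfy (2.2), because $\eta<1$. They also satisfy (3.1), by Lemma 2.1, because the right side of (3.1) tends to $\Psi(x^*)$. This contradicts Lemma 3.1, so $x^*$ is stationary by (P1).

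If $x^*$ is nondegenerate, $\bar g_I(x^*)=0$ excludes active bounds outside $I$. The last assertion holds because all limit points have the same value. $\square$

**Remark.** For convex $\Psi$, Theorem 3.1 of [1] also asserts that the whole sequence converges, and its proof takes the method used in the last face to be convergent. With that hypothesis, convergence to $x^*$ is immediate here too. Property C alone does not suffice. For $\Psi(x)=x_1^2/2$ on $[-2,2]^2$, the interior points $x^k=(2^{-k},(-1)^k)$ have decreasing values and Property C, but do not converge.

## 4 Methods within the faces

In this section $\Psi$ is convex and arithmetic is exact. We consider the methods used in [1]: direct solvers, conjugate gradients and gradient methods with retards.

Gradient methods with retards are not monotone. In [1], their inner sequence $\{z^j\}$ is continued until it improves on the current iterate, and only these improvements become iterates. Statement (C) also holds in this setting when $\{z^j\}$ has Property C. Indeed, in an infinite run, $\Psi(z^j)\ge m=\inf_k\Psi(x^k)$ for all $j$. Property C and convexity then give a minimizer of $\Psi$ on $[F_I]$ with value at least $m$. So every limit point of $\{x^k\}$ minimizes $\Psi$ on $[F_I]$.

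The next result recovers the remaining assertions of [1, Theorem 3.1] for these methods.

**Theorem 4.1** *Apply Algorithm 3.1 to a convex quadratic.*

*(a) Suppose that the steps of each run in a face $F_I$ lie in $V_I=\operatorname{span}\{\bar g_I(y)\mid y\in[F_I]\}$, as they do for conjugate gradients and gradient methods with retards. Then the sequence stops at, or converges to, a global solution.*

*(b) If every run uses conjugate gradients or a direct solver, the algorithm stops at a global solution after finitely many iterations.*

**Proof.** A finite sequence ends at a stationary point, which is a solution. For an infinite sequence, take $F_I$ and $x^*$ from the proof of Theorem 3.1, so that $\bar g_I(x^*)=0$.

(a) Let $x^*+v$ be any limit point. Then $v\in V_I$. The equality $\Psi(x^*+v)=\Psi(x^*)$ gives $v^THv=0$, and hence $Hv=0$. Therefore $v^T\bar g_I(y)=v^T\bar g_I(x^*)=0$ for all $y\in[F_I]$. So $v$ is orthogonal to $V_I$, and $v=0$. The bounded sequence $\{x^k\}$ has a single limit point, and thus converges.

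(b) The linear system $\bar g_I(y)=0$, $y\in[F_I]$, has the solution $x^*$. A direct solver finds a solution in one step. Conjugate gradients move within the range of the reduced Hessian, where that matrix is positive definite, so they find a solution in finitely many steps [10]. Step 2 is never entered at such a point, which contradicts the run being infinite. $\square$

## 5 Conclusions

Given Property C, global convergence of the algorithm of [1] rests on the continuity of the internal and chopped gradients on a fixed closed face. The condition $\eta>0$ settles the case in which the test holds infinitely often, and $\eta<1$ settles the other. The argument is qualitative: bounds on the number of iterations, such as those in [2], call for decrease estimates and further assumptions on the method used within the faces.
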